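# Universality of Liquid Time-constant Networks by Passive Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the universal approximation theorem for liquid time-constant networks (LTCs), Theorem 3 of Hasani et al. (2021). The existing proof approximates the target vector field and controls the error as it feeds back through the network. Our network has no feedback. Its hidden units simply decay, and their state records both the initial condition and the elapsed time. Each output then obeys a scalar linear equation, so its error is one explicit integral. The argument keeps the affine initialization of the original proof and works for every sigmoid and every prescribed leak time-constant. A variant for single-layer tanh gates uses only polynomial approximation.

## 1 Introduction

An LTC without external input is a continuous-time recurrent network whose state follows

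$$\dot z=-\Big[\frac1\tau+f(z)\Big]\odot z+f(z)\odot A. \tag{1}$$

Here the gate $f$ is a neural network, $\tau$ and $A$ are parameter vectors with $\tau>0$, and $\odot$ is the entrywise product. Hasani et al. (2018, 2021) state that one such network can follow, on a finite interval, all rollouts of a $C^1$ system that start in a compact set.

Their proof adapts that of Funahashi and Nakamura (1993). It replaces the vector field by a neural one, lifts the result to a higher dimension, and perturbs the lift into an LTC. Both changes of vector field require a nonlinear stability estimate. Are these estimates needed?

We avoid them with one observation. Units with no incoming synapses obey $\dot h=-h/\tau$. If $n+1$ such units start at $(\xi,1)$, where $\xi\in\mathbb R^n$, their state at time $t$ is

$$\Phi(t,\xi)=e^{-t/\tau}(\xi,1). \tag{2}$$

The last coordinate determines $t$, and the others then determine $\xi$. The drive that an output needs in order to follow the rollout from $\xi$ is therefore a continuous function of this state, and a feedforward layer can supply it. This has three benefits.

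**Explicit dynamics.** The hidden states are exponentials and the output equations are linear. Existence and uniqueness need no separate lemma.

**One error estimate.** The nonlinearity never reads the outputs. We need no Lipschitz constants, and no argument confining the outputs to a region where an approximation is valid.

**Free time-constant.** The earlier proof takes the time-constant large so that the leak is negligible. Here the leak serves as a clock, and any $\tau>0$ will do.

Section 2 fixes the model and Section 3 states the results. Complete proofs are in the Supplementary Materials.

## 2 Gates and synapses of LTCs

A *sigmoid* is a continuous, bounded, nondecreasing, nonconstant function $\sigma:\mathbb R\to\mathbb R$, applied entrywise to vectors. Written synapse by synapse, with a common $\tau$, an LTC is

$$\dot z_i=-\frac{z_i}{\tau}+\sum_j W_{ij}\,\sigma(z_j+\mu_j)\,(A_{ij}-z_i). \tag{3}$$

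We split the state as $z=(u,h)$, with $n$ outputs $u$ and $N$ hidden units $h$. Hasani et al. use three parametrizations, and we cover each.

**(a) Signed weights.** In Eq. 3, $A_{ij}$ does not depend on $j$. This is exactly Eq. 1 with $f(z)=W\sigma(z+\mu)$.

**(b) Nonnegative weights.** In Eq. 3, $W_{ij}\ge0$ and $A$ is a matrix. This is the chemical-synapse model of the 2018 paper. The 2021 proof also takes $A$ to be a matrix.

**(c) Single-layer gates.** In Eq. 1, $f(z)=\tanh(\gamma z+\mu)$. This is the example accompanying Algorithm 1 of the 2021 paper.

**Why allow these signs?** Universality fails if Eq. 1 has both a nonnegative gate and a single $A_i$ per unit. In that case $u_i(t)\exp\int_0^t(1/\tau_i+f_i)$ is monotone, because its derivative is a nonnegative multiple of $A_i$. So $u_i$ cannot be positive, then negative, then positive. In particular, it cannot follow the harmonic oscillator coordinate $\cos t$ on $[0,2\pi]$ with error below $1$.

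## 3 On the universality of LTCs

We write $|\cdot|$ for the maximum norm. Any other norm only rescales $\epsilon$.

**Theorem 1.** *Let $S\subset\mathbb R^n$ be open, let $F:S\to\mathbb R^n$ be $C^1$, and let $D\subset S$ be compact. Suppose that every solution of $\dot x=F(x)$ starting in $D$ exists in $S$ throughout $I=[0,T]$. Fix a sigmoid $\sigma$, numbers $\tau,\epsilon>0$, and either form (a) or form (b).*

*Then there are an LTC of that form, with $n$ outputs and some number $N$ of hidden units, and an affine map $H:\mathbb R^n\to\mathbb R^N$ with the following property. For every solution with $x(0)\in D$, the network started at $u(0)=x(0)$, $h(0)=H(x(0))$ satisfies*

$$\max_{t\in I}|x(t)-u(t)|<\epsilon. \tag{4}$$

Form (a) gives Theorem 3 of Hasani et al. (2021), with the addition that $\tau$ may be prescribed.

The proof is in Section S1. A leaky integrator reproduces $x$ when it is driven by $\dot x+x/\tau$. We read this drive off the decaying state in Eq. 2. We deliver it through small weights and large values of $A$, so that the gates barely change the leak.

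**Theorem 2.** *For $S,F,D,I$ and $\epsilon$ as in Theorem 1, there is also an LTC of form (c) that satisfies Eq. 4 for every solution starting in $D$. It is started at $u(0)=x(0)$, with $h(0)$ a polynomial function of $x(0)$.*

The proof is in Section S2. We solve Eq. 1 for the gate that would reproduce $x$ exactly, and approximate its preactivation by a sum of decaying exponentials.

### Discussion of the proofs

Theorem 1 and the earlier proof both use the feedforward approximation theorem once. Table 1 compares the remaining steps.

**Table 1: Steps in the two proofs**

| | Hasani et al. (2021) | Section S1 |
|---|---|---|
| Auxiliary nonlinear systems | 2 | 0 |
| Grönwall-type comparisons | 2 | 0 |
| Lipschitz constants | 2 | 0 |
| Neighborhood of the rollouts | required | not used |
| Global existence for the network | separate lemma | linear equations |

We do use the textbook fact that the target flow is continuous, which is usually proved by Grönwall's inequality. This fact concerns the given system alone. It is also the standard reason that the rollouts fill a compact set, as the earlier proof requires.

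## 4 Related Works

**Vector-field approximation.** The only proofs of LTC universality that we know are the two versions by Hasani et al. (2018, 2021). The use of small weights to limit the variation of the time-constant comes from them. The underlying method of Funahashi and Nakamura (1993) was turned into a training procedure by Trischler and D'Eleuterio (2016), and Beiran et al. (2021) approximate vector fields with low-rank recurrent networks. Even when the lift is exact, this route needs a stability estimate and a confinement argument to pass from vector fields to trajectories.

**Linear memory with a nonlinear readout.** Following a stable linear system by a static nonlinearity is a classical way to approximate fading-memory filters (Boyd and Chua 1985). Álvarez-López, Ortega, and Rossmannek (2026) realize this scheme inside continuous-time recurrent networks. Our network has the same layout, but its memory holds an initial condition and a clock rather than an input history.

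**Stored initial conditions.** Keeping the input in one block of coordinates while another block integrates a function of it is the standard proof of universality for augmented neural ODEs (Zhang et al. 2020; see also Kidger 2022, Theorem 2.12). This is the closest precedent for our idea. For discrete-time networks, Bishop (2022, Appendix B) gives a finite-horizon proof that also avoids Grönwall-type estimates. What we add is the encoding in Eq. 2, which an LTC realizes exactly through its own leak, and the resulting proof for whole trajectories.

## 5 Conclusions, Scope and Limitations

Finite-time universality of LTCs follows from one static approximation and one scalar linear equation.

**Finite horizon.** Our networks reproduce the rollouts on $[0,T]$ from the stated initialization, as the theorem requires. They do not model $F$ as a feedback law, and we claim nothing after time $T$.

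**Size.** As in the earlier proof, there is no bound on $N$ or on the parameters. The encoding becomes ill-conditioned when $T/\tau$ is large, which the choice $\tau=T$ avoids.

**Expressivity.** The construction uses no recurrent synapses, so universality in this sense does not measure the benefit of recurrence. The trajectory-length bounds of Hasani et al. (2021) are separate statements, which we do not address.

## References

Álvarez-López, A.; Ortega, J.-P.; and Rossmannek, F. 2026. Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242.

Beiran, M.; Dubreuil, A.; Valente, A.; Mastrogiuseppe, F.; and Ostojic, S. 2021. Shaping dynamics with multiple populations in low-rank recurrent networks. *Neural Computation* 33. arXiv:2007.02062.

Bishop, A. N. 2022. Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks. arXiv:2211.08018.

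Boyd, S.; and Chua, L. O. 1985. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems* 32.

Funahashi, K. 1989. On the approximate realization of continuous mappings by neural networks. *Neural Networks* 2.

Funahashi, K.; and Nakamura, Y. 1993. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks* 6.

Hasani, R.; Lechner, M.; Amini, A.; Rus, D.; and Grosu, R. 2018. Liquid time-constant recurrent neural networks as universal approximators. arXiv:1811.00321.

Hasani, R.; Lechner, M.; Amini, A.; Rus, D.; and Grosu, R. 2021. Liquid time-constant networks. *AAAI*. arXiv:2006.04439.

Hirsch, M. W.; and Smale, S. 1974. *Differential Equations, Dynamical Systems, and Linear Algebra*. Academic Press.

Kidger, P. 2022. On neural differential equations. arXiv:2202.02435.

Trischler, A. P.; and D'Eleuterio, G. M. T. 2016. Synthesis of recurrent neural networks for dynamical system simulation. *Neural Networks* 80. arXiv:1512.05702.

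Zhang, H.; Gao, X.; Unterman, J.; and Arodz, T. 2020. Approximation capabilities of neural ODEs and invertible residual networks. *ICML*.

# Supplementary Materials

## S1 Proof of Theorem 1

We quote two classical results.

**Feedforward approximation** (Funahashi 1989). *Let $\sigma$ be a sigmoid, $K\subset\mathbb R^d$ compact, $G:K\to\mathbb R^n$ continuous, and $\eta>0$. There are $N$, $B\in\mathbb R^{n\times N}$, $\Gamma\in\mathbb R^{N\times d}$ and $\mu\in\mathbb R^N$ such that $|B\sigma(\Gamma y+\mu)-G(y)|\le\eta$ for all $y\in K$.*

**Continuity of the flow** (Hirsch and Smale 1974, Chapter 8). *For a $C^1$ vector field on an open set, the solution $x(t,\xi)$ with initial value $\xi$ is jointly continuous in $(t,\xi)$ wherever it is defined.*

In particular, $x$ and $\dot x=F(x)$ are continuous functions on the compact set $I\times D$.

*Proof.* Let $M$ bound $|x|$ on $I\times D$. Choose $0<\eta\le1/\tau$ with $T(1+M)\eta<\epsilon$.

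**Part 1: hidden units.** The map $\Phi(t,\xi)=e^{-t/\tau}(\xi,1)$ is continuous and injective on $I\times D$, so it is a homeomorphism onto a compact set $K\subset\mathbb R^{n+1}$. Apply feedforward approximation to $G=(\dot x+x/\tau)\circ\Phi^{-1}$. This gives $N,B,\Gamma,\mu$ with

$$B\sigma(\Gamma\Phi+\mu)=\dot x+\frac{x}{\tau}+r,\qquad |r|\le\eta\ \text{ on } I\times D. \tag{S1}$$

Take $N$ hidden units with biases $\mu$ and no incoming synapses, and start them at $H(\xi)=\Gamma(\xi,1)$. They obey $\dot h=-h/\tau$, so $h(t)=\Gamma\Phi(t,\xi)$ exactly.

**Part 2: output units.** For $\delta>0$, connect hidden unit $j$ to output $i$ by

$$(W_{ij},A_{ij})=\begin{cases}(\delta B_{ij},\ 1/\delta)&\text{in form (a)},\\[2pt] (\delta,\ B_{ij}/\delta)&\text{in form (b)}.\end{cases}$$

All other weights are zero. In both forms $W_{ij}A_{ij}=B_{ij}$, so Eq. 3 reads

$$\dot u_i=-\Big(\frac1\tau+f_i\Big)u_i+\big(B\sigma(h+\mu)\big)_i,\qquad f_i=\sum_jW_{ij}\,\sigma(h_j+\mu_j). \tag{S2}$$

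Since $\sigma$ is bounded, we can fix $\delta$ so small that $|f_i|\le\eta$ for all $i$ and all $h$. The network is now fixed, and it does not depend on $\xi$. Given $h(t)$, Eq. S2 is a scalar linear equation with continuous coefficients, so it has a unique solution for all $t\ge0$.

**Part 3: error.** Set $u(0)=\xi$ and $v=u-x$. By Eqs. S1 and S2,

$$\dot v_i=-\Big(\frac1\tau+f_i\Big)v_i+r_i-f_ix_i,\qquad v_i(0)=0.$$

Therefore

$$v_i(t)=\int_0^t\exp\Big(-\int_s^t\big(\tfrac1\tau+f_i\big)\Big)\,(r_i-f_ix_i)(s)\,ds. \tag{S3}$$

The exponential is at most $1$, because $|f_i|\le\eta\le1/\tau$. Hence $|v_i(t)|\le T(\eta+\eta M)<\epsilon$ for all $i$, all $t\in I$ and all $\xi\in D$. ∎

**Remark.** The differential equation for $x$ was used only to make $x$ and $\dot x$ continuous on $I\times D$. The same proof therefore covers time-dependent $C^1$ systems $\dot x=F(t,x)$, still with an autonomous network.

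## S2 Proof of Theorem 2

In place of feedforward approximation we use the Weierstrass theorem: *every continuous real function on a compact subset of $\mathbb R^d$ is a uniform limit of polynomials.*

*Proof.* Let $M>0$ bound $|x|$ and $|\dot x|$ on $I\times D$. Put $a=5M$, and choose $\eta>0$ with $6MT\eta<\epsilon$. The continuous functions $g_i=(\dot x_i+x_i)/(a-x_i)$ satisfy

$$|g_i|\le\tfrac12,\qquad \dot x_i=-(1+g_i)x_i+g_ia. \tag{S4}$$

On $[e^{-T},1]\times D$, approximate $(s,\xi)\mapsto s^{-1}\operatorname{artanh}g_i(-\log s,\xi)$ within $\eta$ by a polynomial, and multiply by $s=e^{-t}\le1$. This gives an integer $m$ and polynomials $c_{ik}$ such that, for every $i$,

$$\Big|\sum_{k=1}^m c_{ik}(\xi)e^{-kt}-\operatorname{artanh}g_i(t,\xi)\Big|\le\eta\quad\text{on } I\times D. \tag{S5}$$

In Eq. 1, set every entry of $A$ to $a$. Take $nm$ hidden units $h_{ik}$, with time-constant $1/k$, gate $\tanh0=0$, and initial value $c_{ik}(\xi)$. Then $h_{ik}(t)=c_{ik}(\xi)e^{-kt}$. Give output $i$ the time-constant $1$, the gate $f_i=\tanh\big(\sum_kh_{ik}\big)$, and the initial value $\xi_i$. This network has form (c) and does not depend on $\xi$. Its output equations are again linear.

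Since $0<\tanh'\le1$, Eq. S5 gives $|f_i-g_i|\le\eta$. By Eqs. 1 and S4, the error $v=u-x$ satisfies

$$\dot v_i=-(1+f_i)v_i+(f_i-g_i)(a-x_i),\qquad v_i(0)=0.$$

Here $1+f_i>0$ and $|a-x_i|\le6M$. Integrating as in Eq. S3 yields $|v_i(t)|\le6MT\eta<\epsilon$ for all $i$, all $t\in I$ and all $\xi\in D$. ∎
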